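# An Elementary Proof of the Convergence of Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of Beggs's convergence theorem for Erev–Roth learning in two-person constant-sum games. With probability 1, average payoffs tend to the value. Strategies tend to equilibrium if the equilibrium is unique and either it is pure or the game is 2×2. Convergence of payoffs is obtained by taking the expectation of one telescoping inequality, and uses no martingale theorem. Convergence of strategies needs only the convergence of martingales bounded in $L^2$. No differential equation, stochastic approximation theorem or analysis of the boundary is involved.

JEL Classification Numbers: C72, D83

Keywords: reinforcement learning, constant-sum games, urn models

## 1. Introduction

This paper revisits the learning rule of Roth and Erev (1995) and Erev and Roth (1998), under which each action is chosen with probability proportional to the total payoff it has earned.

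The central result on this rule in constant-sum games is due to Beggs (2002, 2005). Let both players use it in a finite game with positive payoffs, starting from any positive reinforcements. Then almost surely each player's average payoff converges to his value. If the equilibrium is unique, and either it is pure or the game is 2×2, then choice probabilities and empirical frequencies converge to it. These statements are Theorems 10–12 of Beggs (2002), the version to which all numbering and comparisons below refer. They are proved here, under the same hypotheses, as Theorems 3 and 4.

Beggs's proof, the only one known to me, starts from a logarithmic Lyapounov function for an associated differential equation. He transfers it to the random process by a Taylor expansion, whose remainder needs care when an action is rarely played. He then applies the Robbins–Siegmund theorem, a lemma of Duflo (1996) and a limit set theorem of Kushner and Yin (1997), and finishes by examining the invariant sets of the flow.

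The proof below works with the proportional increases in the reinforcements. Along every history these add up to at most $\ln n$ plus a constant, and their conditional expectations are known exactly. A suitable average of them would grow faster than this bound allows unless payoffs approached the value. A second observation, that a convergent process cannot sustain a slowly changing drift, reduces the convergence of strategies to algebra.

Several ingredients are borrowed. The weights in the average, and the inequality they satisfy, come from Beggs's Lyapounov function. The comparison of summed proportional increases with a logarithm is used for reinforced random walks by Tarrès (2004). Dividing a payoff by the probability of the action that earned it is a standard device in bandit problems; see Auer et al. (2002).

Lemma 2 is a discrete form of the lemma of Barbălat (1959), whose repeated use in place of an invariance principle is familiar in control theory. Arguments of this kind for non-negative series appear in Beggs's proofs of his Theorem 8 and Lemma 6. They also appear in the work of Argiento et al. (2009) and Hu, Skyrms and Tarrès (2011) on signalling games.

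Other studies of the rule address different questions. Laslier, Topol and Walliser (2001) obtain convergence to strict equilibria with positive probability. Hopkins and Posch (2005) exclude convergence to unstable rest points, including those on the boundary. Neither result is used here.

Section 2 describes the model and gives two elementary lemmas. Section 3 is a short digression, which recovers Beggs's results on dominated actions and guaranteed payoffs. Section 4 proves the main theorem and can be read directly after Section 2. Section 5 discusses the argument and Section 6 concludes. Proofs not given in the text are collected in the Appendix.

## 2. The Learning Model

A player has actions $1,\dots,m$, with given initial reinforcements $A_i(0)>0$. Let $A_i(n)$ be the reinforcement of action $i$ after $n$ stages and let $A(n)=\sum_i A_i(n)$. Under the Erev–Roth (ER) rule he chooses $i$ at stage $n+1$ with probability

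$$p_i(n)=\frac{A_i(n)}{A(n)},$$

and adds the payoff received to the reinforcement of the chosen action. The other reinforcements stay as they were. Payoffs are positive and bounded. A common rescaling of payoffs and reinforcements has no effect on play, so payoffs are taken to lie in $(0,1]$.

Let $\mathcal F_n$ be the history of the first $n$ stages. In a game, an ER player randomises independently of the others given this history. Let $\pi_i(n)$ be his expected payoff at stage $n+1$, given $\mathcal F_n$ and given that he chooses $i$. Write $\Delta x(n)=x(n+1)-x(n)$. Constants implicit in $O(\cdot)$ are always non-random.

The basic quantity is the proportional increase

$$R_i(n)=\frac{\Delta A_i(n)}{A_i(n)}.$$

Its conditional expectation is $p_i(n)\pi_i(n)/A_i(n)$, in which $A_i(n)$ cancels. To estimate its sum, put $x=A_i(n)$ and $y=A_i(n+1)$, so that $0\le y-x\le1$. Then

$$\frac{y-x}{y}\le\ln\frac yx\le\frac{y-x}{x}=R_i(n).$$

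The two bounds on the logarithm differ by $(y-x)(1/x-1/y)$, which is at most $1/x-1/y$. Both this and the logarithm telescope when summed over $n$. Hence

**Lemma 1** *(a) $E(R_i(n)\mid\mathcal F_n)=\pi_i(n)/A(n)$.*

*(b) For every history and every $N$,*

$$0\le\sum_{n<N}R_i(n)-\ln\frac{A_i(N)}{A_i(0)}\le\frac1{A_i(0)}.$$

The second lemma concerns ordinary real sequences. The idea is that a sequence with steps of order $1/n$ is nearly constant between $n$ and $(1+\epsilon)n$; see the Appendix.

**Lemma 2** *If $\Delta y(n)=O(1/n)$ and $\sum_{n\ge1} y(n)/n$ converges, then $y(n)\to0$.*

Apart from the minmax theorem, the only result quoted in Sections 3 and 4 is the following textbook fact (see Hall and Heyde (1980), Ch. 2).

**Result A** *If $d_n$ are martingale differences with $\sum_n Ed_n^2<\infty$, then $\sum_n d_n$ converges almost surely.*

This also takes care of empirical frequencies. Let $\chi_n$ be the indicator that a given action, or pair of actions, is played at stage $n$. By Result A, $\sum_n(\chi_n-E(\chi_n\mid\mathcal F_{n-1}))/n$ converges almost surely. By Kronecker's lemma the averages of $\chi_n-E(\chi_n\mid\mathcal F_{n-1})$ tend to zero. So if the probability of play converges almost surely, the frequency of play has the same limit.

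## 3. Learning against Arbitrary Opponents

This section assumes only that the player under study follows the ER rule. The squares of the $R_i(n)$ are also dominated by a telescoping series, so Result A allows $R_i(n)$ to be replaced by its conditional expectation in Lemma 1(b). The Appendix verifies this, which gives

**Lemma 3** *There is an almost surely finite random variable $Z$ such that, for all $i$ and $N$,*

$$\Big|\ln A_i(N)-\sum_{n<N}\frac{\pi_i(n)}{A(n)}\Big|\le Z.$$

For a mixed strategy $\sigma$ let $\pi_\sigma=\sum_i\sigma_i\pi_i$. Averaging with weights $\sigma_i$, and using $A_i\le A$, yields

$$\sum_{n<N}\frac{\pi_\sigma(n)}{A(n)}\le\ln A(N)+Z.\tag{1}$$

Together with Lemma 3 for action $i$, this gives

$$\ln p_i(N)\le2Z-\sum_{n<N}\frac{\pi_\sigma(n)-\pi_i(n)}{A(n)}.$$

Since $A(n)\le A(0)+n$, it follows that $p_i\to0$ almost surely on the event $\liminf(\pi_\sigma-\pi_i)>0$. That inequality holds if $\sigma$ strictly dominates $i$. It also holds if $\sigma$ does so after the removal of opponents' actions whose probabilities tend to zero. Induction on the rounds of deletion therefore gives Beggs's Theorem 6:

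**Theorem 1** *In a finite game, the probability and frequency with which an ER player uses an action strictly dominated by a pure or mixed strategy tend to zero almost surely. If every player uses the ER rule, this holds for every action removed by iterated strict dominance.*

Next suppose that $\pi_\sigma(n)\ge c+\epsilon_n$, where $\sum_n\epsilon_n/(n+1)$ converges. If $A(n)\le c'(n+1)$ for all large $n$, with $0<c'<c$, then the left side of (1) is at least $(c/c')\ln N$ less a bounded term. The right side is at most $\ln N$ plus a bounded term. This contradiction gives Beggs's Theorem 7:

**Theorem 2** *If $\pi_\sigma(n)\ge c+\epsilon_n$ for all $n$ and $\sum_n\epsilon_n/(n+1)$ converges almost surely, then $\limsup A(n)/n\ge c$ almost surely.*

## 4. Learning in Constant-Sum Games

This section treats two ER players in a finite constant-sum game. Payoffs are dealt with first and strategies afterwards.

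### 4.1 Values

Let the payoff matrices be $\mathcal A=(\alpha_{ij})$ and $\mathcal B=(\beta_{ij})$, with positive entries scaled so that $\alpha_{ij}+\beta_{ij}=1$. Player 2 has reinforcements $B_j$, total $B$ and choice probabilities $q_j=B_j/B$. The stage $n$ is omitted where no confusion can arise. The expected payoffs to single actions are $\pi^I_i=(\mathcal Aq)_i$ and $\pi^{II}_j=(p\mathcal B)_j$, and the overall expected payoffs are $\Pi^I=p\mathcal Aq$ and $\Pi^{II}=p\mathcal Bq$.

Let $v>0$ and $w=1-v>0$ be the players' values and fix any equilibrium $(p^*,q^*)$. Thus $p^*\mathcal Aq\ge v$ and $p\mathcal Bq^*\ge w$ for all $p$ and $q$.

The combined reinforcement $T(n)=A(n)+B(n)=T(0)+n$ is not random. Let $a=A/T$ and $b=B/T=1-a$ be the players' shares of it. Each share is a weighted mean of its initial value and the payoffs received, so both stay above some constant $\kappa>0$. If actions $r$ and $s$ are chosen at stage $n+1$, then

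$$\Delta a=\frac{\alpha_{rs}-a}{T(n+1)},\qquad\Delta p_i=\frac{\alpha_{rs}(\mathbf 1_{\{r=i\}}-p_i)}{A(n+1)},\qquad\Delta q_j=\frac{\beta_{rs}(\mathbf 1_{\{s=j\}}-q_j)}{B(n+1)}.\tag{2}$$

All three are $O(1/n)$. Consequently *every polynomial in $p,q,a,1/a,1/b$ has increments $O(1/n)$.*

Now average the two players' proportional increases, using weights $vp_i^*$ and $wq_j^*$, which add up to 1:

$$R=v\sum_ip_i^*\frac{\Delta A_i}{A_i}+w\sum_jq_j^*\frac{\Delta B_j}{B_j}.$$

No reinforcement exceeds $T$, so by Lemma 1(b) there is a constant $C$ such that, for every history,

$$\sum_{n<N}R(n)\le C+\ln\frac{T(N)}{T(0)}\le C+\sum_{n<N}\frac1{T(n)}.\tag{3}$$

By Lemma 1(a),

$$E(R\mid\mathcal F_n)=\frac1T\Big(\frac va\,p^*\mathcal Aq+\frac wb\,p\mathcal Bq^*\Big)=\frac{1+G}{T},$$

where, in view of the identity $v^2/a+w^2/b=1+(a-v)^2/(ab)$,

$$G=\frac{(a-v)^2}{ab}+\frac va\,(p^*\mathcal Aq-v)+\frac wb\,(p\mathcal Bq^*-w).\tag{4}$$

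Each of these three terms is non-negative. Taking expectations in (3) gives

$$E\sum_{n<N}\frac{G(n)}{T(n)}\le C\qquad\text{for all }N.$$

By monotone convergence $\sum_nG(n)/T(n)$, and hence $\sum_nG(n)/n$, is finite almost surely. As $\Delta G=O(1/n)$, Lemma 2 shows that $G\to0$. Every term in (4) must then tend to zero, so that almost surely

$$a\to v,\qquad p^*\mathcal Aq\to v,\qquad p\mathcal Bq^*\to w.\tag{5}$$

Player 1's average payoff is $(A(n)-A(0))/n$, which has the same limit as $a(n)$. This proves

**Theorem 3** *Let both players use the ER rule in a finite constant-sum game with positive payoffs, from any positive initial reinforcements. Then almost surely each player's average payoff converges to his value.*

### 4.2 Strategies

The limits in (5) are already enough for pure equilibria. Mixed equilibria need one further lemma, which the Appendix derives from Result A and Lemma 2.

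**Lemma 4** *Let $x(n)$ and $y(n)$ be adapted, with increments $O(1/n)$, and suppose that*

$$E(\Delta x(n)\mid\mathcal F_n)=y(n)/n+O(1/n^2).$$

*If $x(n)$ converges almost surely, then $y(n)\to0$ almost surely.*

It will be used twice. By (2) it applies with $x=a$ and $y=\Pi^I-a$. Since $a\to v$, it shows that $\Pi^I\to v$.

It can therefore be applied again with $x=\Pi^I$. To find the corresponding $y$, note that $A(n+1)=na+O(1)$ and $B(n+1)=nb+O(1)$. So (2) gives

$$E(\Delta p_i\mid\mathcal F_n)=\frac{p_i(\pi_i^I-\Pi^I)}{na}+O(1/n^2),\qquad E(\Delta q_j\mid\mathcal F_n)=\frac{q_j(\pi_j^{II}-\Pi^{II})}{nb}+O(1/n^2).$$

Since $(p\mathcal A)_j=1-\pi_j^{II}$ and $\sum_j\Delta q_j=0$,

$$\Delta\Pi^I=\sum_i\pi_i^I\Delta p_i-\sum_j\pi_j^{II}\Delta q_j+O(1/n^2).$$

Thus $y=S^I/a-S^{II}/b$, where

$$S^I=\sum_ip_i(\pi_i^I-\Pi^I)^2,\qquad S^{II}=\sum_jq_j(\pi_j^{II}-\Pi^{II})^2$$

are the variances of expected payoff across each player's own actions. Lemma 4 shows that this $y$ tends to zero. Collecting the limits found so far, one has

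**Lemma 5** *Almost surely, every limit point $(p,q)$ of the choice probabilities satisfies*

$$\text{(i)}\ \ p^*\mathcal Aq=v=p\mathcal Aq^*,\qquad\text{(ii)}\ \ p\mathcal Aq=v,\qquad\text{(iii)}\ \ S^I/v=S^{II}/w.$$

It remains to solve these equations. This uses two classical facts about matrix games, for which the Appendix supplies direct proofs.

**Lemma 6** *Suppose $(p^*,q^*)$ is the only equilibrium.*

*(a) If it is pure, say the action pair $(1,1)$, then $\alpha_{i1}<v<\alpha_{1j}$ for all $i\ne1$ and $j\ne1$.*

*(b) If it is not pure and the game is 2×2, then both $p^*$ and $q^*$ are fully mixed.*

In case (a), condition (i) forces $q_1=1$ and $p_1=1$.

In case (b), put $\xi=p_1-p_1^*$, $\eta=q_1-q_1^*$ and $D=\alpha_{11}-\alpha_{12}-\alpha_{21}+\alpha_{22}$. Each equilibrium strategy leaves the opponent indifferent, so for all $p$ and $q$,

$$p\mathcal Aq=v+(p-p^*)\mathcal A(q-q^*)=v+D\xi\eta.$$

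Here $D\ne0$, since otherwise every pair would be an equilibrium. The payoffs to player 1's two actions differ by $D\eta$ and those to player 2's by $-D\xi$. Hence $S^I=p_1p_2D^2\eta^2$ and $S^{II}=q_1q_2D^2\xi^2$, and conditions (ii) and (iii) become

$$\xi\eta=0,\qquad\frac{p_1p_2\,\eta^2}{v}=\frac{q_1q_2\,\xi^2}{w}.\tag{6}$$

If $\xi=0$, then $p_1p_2=p_1^*p_2^*>0$ and the second equation gives $\eta=0$. In the same way $\eta=0$ implies $\xi=0$.

In both cases $(p^*,q^*)$ is the only limit point of a bounded sequence. With the remark on frequencies in Section 2, this proves

**Theorem 4** *In the setting of Theorem 3, suppose that the equilibrium $(p^*,q^*)$ is unique, and that either it is pure or the game is 2×2. Then almost surely $p(n)\to p^*$ and $q(n)\to q^*$, and the frequency of each action pair $(i,j)$ tends to $p_i^*q_j^*$.*

## 5. Discussion

**(a) Comparison with the Original Argument**

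The algebra in the two proofs is closely related. The quantity $G$ is the derivative of Beggs's Lyapounov function, his (A26), with total reinforcement normalised. Conditions (i) and (ii), and the equation $\xi\eta=0$, occur in his Lemmas 5 and 7 as properties of invariant sets. The saving lies in the passage from this algebra to the random process, and has three sources.

First, Lemma 1(b) holds for every history, including those in which an action is never tried. There is no need to prove that each action is played infinitely often, to wait until reinforcements are large, or to sum random Taylor remainders.

Second, the bound (3) is not random, so one can simply take expectations. The Lyapounov function is never shown to converge, and the Robbins–Siegmund theorem drops out.

Third, Lemma 4 yields equations that hold at every limit point, whether interior or not. This replaces the differential equation, the limit set theorem and the exclusion of the boundary.

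**(b) Larger Games**

Lemma 5 holds in games of any size. As a result, Theorem 4 extends to any constant-sum game with a unique equilibrium in which each player uses two actions.

To see this, recall that when equilibrium is unique, every unused action earns strictly less than the player's value against the opponent's equilibrium strategy (Bohnenblust, Karlin and Shapley (1950), Gale and Sherman (1950)). Condition (i) therefore confines limit points to the 2×2 block of actions in use. On that block $D\ne0$, since otherwise a small shift of weight between its two rows would give player 1 a second optimal strategy. Equations (6) now apply as before.

With three actions in use, the conditions need not identify the equilibrium. In symmetric Rock–Scissors–Paper every pair with $p=q$ satisfies them. No claim is made here about the convergence of strategies in such games.

## 6. Conclusion

The convergence of payoffs under the ER rule in constant-sum games comes down to the fact that no reinforcement can grow faster than linearly. Written in terms of proportional increases, that fact gives the result after one expectation. The known results on strategies then follow from two uses of an elementary lemma on drift.

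## Appendix

**Proof of Lemma 2**

Let $|\Delta y(n)|\le L/n$ and fix $\epsilon>0$. If $n\le k\le(1+\epsilon)n$, then $|y(k)-y(n)|\le L\epsilon$. So $y(n)$ lies within $L\epsilon$ of the weighted mean

$$\frac{\sum_ky(k)/k}{\sum_k1/k},$$

where both sums run over this range of $k$. As $n\to\infty$, the numerator tends to zero by Cauchy's criterion and the denominator tends to $\ln(1+\epsilon)$. Hence $\limsup|y(n)|\le L\epsilon$, and $\epsilon$ was arbitrary. ∎

**Proof of Lemma 3**

With $x=A_i(n)$ and $y=A_i(n+1)$,

$$R_i(n)^2=(y-x)\,\frac yx\Big(\frac1x-\frac1y\Big)\le\Big(1+\frac1{A_i(0)}\Big)\Big(\frac1x-\frac1y\Big).$$

Thus $\sum_nR_i(n)^2$ is bounded by a constant. By Lemma 1(a) the terms $R_i(n)-\pi_i(n)/A(n)$ are martingale differences, with second moments at most $ER_i(n)^2$. By Result A their partial sums are almost surely bounded. Lemma 1(b) completes the proof. ∎

**Proof of Lemma 4**

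The martingale differences $\Delta x(n)-E(\Delta x(n)\mid\mathcal F_n)$ are $O(1/n)$, so their sum converges almost surely by Result A. The series $\sum_n\Delta x(n)$ converges by hypothesis, and the $O(1/n^2)$ terms are summable. Hence $\sum_ny(n)/n$ converges almost surely, and Lemma 2 applies. ∎

**Proof of Lemma 6**

The equilibria are exactly the pairs of optimal strategies, so each player has only one optimal strategy.

(a) Equilibrium gives $\alpha_{i1}\le v\le\alpha_{1j}$. Let $U=\{i\ne1:\alpha_{i1}=v\}$ and $W=\{j\ne1:\alpha_{1j}=v\}$, and suppose they are not both empty. Then either some mixture of the rows in $U$ earns at least $v$ against every column in $W$, or some mixture of the columns in $W$ holds every row in $U$ to at most $v$. This is trivial if one set is empty. Otherwise it follows from the minmax theorem for the submatrix $U\times W$.

By symmetry between the players, assume the first alternative and call the mixture $\sigma$. The strategy $(1-\epsilon)p^*+\epsilon\sigma$ earns at least $v$ against column 1 and against each column in $W$. For small $\epsilon>0$ it does so against every other column $j$ as well, because there $\alpha_{1j}>v$. It is therefore a second optimal strategy, which is impossible.

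(b) By symmetry assume that $p^*$ is fully mixed, so that both rows earn $v$ against $q^*$. Suppose $q^*$ were pure, say column 1. Then $\alpha_{11}=\alpha_{21}=v$. Some row earns at least $v$ against column 2, since $p^*$ does. That row would be a second optimal strategy. So $q^*$ is fully mixed too. ∎
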